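# THE WORST-CASE MINIMAX GAP IS ADDITIVE: FENCHEL DUALITY FOR SADDLE FUNCTIONS WITH A SHARP ERROR TERM

Claude

*Autonomous unpublished manuscript*

To a concave-convex game with finitely many linking variables we attach the supremum of the finite gaps, inf sup − sup inf, that polyhedral constraints and biaffine terms can produce in it. This quantity is shown to be additive over finite direct sums. No topology, closedness or constraint qualification is assumed. For closed proper saddle functions $K$ and $L$, the six saddle values in McLinden's extension of Fenchel's Duality Theorem are shown to lie in an interval of length at most $\rho(K)+\rho(L)$, provided the two values of the Lagrangian problem are finite. The constant $\rho$, which may be infinite, is best possible, additive, and invariant under equivalence and conjugacy. For continuous saddle functions on a product of two closed intervals the worst gap is computed from iterated limits. This gives a sharp minimax theorem of monotropic type.

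## 1. Introduction

In 1974, McLinden [10] extended Fenchel's Duality Theorem to the three saddle point problems

$$\text{(I)}\qquad \operatorname*{maximin}_{x\in X,\ y\in Y}\ \{K(x,y)-L(A_1x,A_2y)\},$$

$$\text{(II)}\qquad \operatorname*{minimax}_{z\in Z,\ w\in W}\ \{L^*(z,w)-K^*(A_1^*z,A_2^*w)\},$$

$$\text{(III)}\qquad \operatorname*{maximin}_{(x,w),\ (y,z)}\ \{K(x,y)+L^*(z,w)-\langle A_1x,z\rangle-\langle A_2y,w\rangle\}.$$

The spaces are finite-dimensional, $K$ is closed proper concave-convex, $L$ is closed proper convex-concave, and $A_1,A_2$ are linear. In each problem the arguments are confined to the effective domains of the functions that occur.

Each problem has a lower value and an upper value. McLinden proved that the two values of (III) enclose the other four. Under a relative interior condition he nested the values of (II) between those of (I), and with bounded level sets in addition he obtained saddle points. These results do not say how far apart the values can be in general. Nor do they say whether functions that are individually harmless can create a gap when they are coupled. We answer both questions, in a setting wider than that of (I).

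Consider a real concave-convex payoff on a product of two arbitrary convex sets, together with finitely many affine *linking variables* for each player. Call this a game $\mathcal K$. A *linear extension* of $\mathcal K$ gives each player finitely many new variables, imposes polyhedral constraints on each player's linking and new variables, and adds a biaffine function of these variables to the payoff. Let $\gamma(\mathcal K)\in[0,+\infty]$ be the supremum of inf sup − sup inf over the linear extensions whose two values are finite. It is defined when there is at least one such extension.

The main result is that *for any games for which $\gamma$ is defined,*

$$\gamma(\mathcal K_1\oplus\cdots\oplus\mathcal K_k)=\gamma(\mathcal K_1)+\cdots+\gamma(\mathcal K_k).$$

The linear extensions on the left may tie all the games together, while those on the right act on one game at a time. Thus *no linear coupling produces a finite gap larger than the sum of the worst gaps of the parts.* The number of linking variables and constraints does not enter the bound.

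For closed proper saddle functions there is a companion constant $\rho(K)\le\gamma(K)$. It is also additive, it depends only on the equivalence class of $K$, and $\rho(K^*)=\rho(K)$. Our form of the duality theorem is that *if both values of (III) are finite, then all six values lie in an interval of length at most $\rho(K)+\rho(L)$, whatever $A_1$ and $A_2$ may be.* For no $K$ can $\rho(K)$ be replaced by a smaller number. In the purely convex case the finiteness hypothesis just says that the primal and dual problems are both feasible. For a class of functions called *firm*, which is closed under direct sums, it is enough that (I) be feasible and have one finite value.

The constants can be infinite, and then the estimates give no information. Nothing is asserted about attainment. On the other hand, $\gamma$ vanishes for biaffine games on polyhedra, for finite convex functions, and for compact semicontinuous games with continuous linking variables. *For a continuous concave-convex function on a product of two closed intervals, $\gamma$ is the largest of at most four differences of iterated limits at infinity.* It follows that *a sum of such functions of affine forms, played on arbitrary polyhedra, has a saddle value if these differences vanish and its two values are finite.* We also obtain approximate equilibria for zero-sum games on networks.

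The closest earlier work concerns zero gaps in convex programs. Rockafellar showed that no interior point is needed for monotropic programs [15] or for faithfully convex programs [14], and Tseng [17] treated separable convex constraints. Bertsekas [2] allowed multidimensional blocks under a closedness condition on a sum of $\varepsilon$-subdifferentials and the subspace orthogonal to the constraints. This line was continued in [5] and [3]. For sets, Klee [8] proved that the absence of flat asymptotes is preserved by finite intersections; see also [9]. His theorem is a qualitative ancestor of ours. The estimates of Aubin and Ekeland [1] bound a different gap, the one caused by nonconvexity. Facial reduction [4], [16] removes gaps by changing the dual problem, whereas here the problems stay fixed.

Two ideas in the proofs are borrowed. One is Rockafellar's passage from a saddle function to two convex functions [12], although for a general game these need not be closed or conjugate to each other. The other is to remove one direction of recession at a time, as in facial reduction. A direct estimate would lose the sum of the constants at every such step. Lemma 2 shows that it is lost only once.

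The rest of the paper consists of Preliminaries (§2), An Estimate for Pairs of Convex Functions (§3), Additivity of the Worst Gap (§4), Invariance Under Equivalence and Conjugacy (§5), Duality for Optimal Values (§6), Infinite Gaps (§7), Evaluation of the Worst Gap (§8), and An Existence Criterion for Saddle Values (§9).

## 2. Preliminaries

Terminology follows [13], and a decimal number in parentheses, such as (16.4), refers to the theorem or corollary with that number in [13]. The indicator function of a set $S$ is $\delta_S$. Polyhedra are closed and convex, and $\inf\emptyset=+\infty$.

A *game* $\mathcal K=(K,C,D,a,b)$ consists of nonempty convex subsets $C,D$ of real vector spaces, a concave-convex function $K:C\times D\to R$, and affine *linking maps* $a:C\to R^m$, $b:D\to R^n$. Its lower and upper values are $\sup_C\inf_DK$ and $\inf_D\sup_CK$. If both are real, the game *has finite values*, and the upper value minus the lower is its *gap*.

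Let $P\subset R^m\times R^r$ and $Q\subset R^n\times R^s$ be polyhedra, and let $B$ be biaffine on $R^{m+r}\times R^{n+s}$. Suppose that the sets

$$C'=\{(x,\xi)\mid x\in C,\ (a(x),\xi)\in P\},\qquad D'=\{(y,\eta)\mid y\in D,\ (b(y),\eta)\in Q\}$$

are nonempty. The game on $C'\times D'$ with payoff

$$K(x,y)+B(a(x),\xi;\,b(y),\eta)$$

and linking maps $(a(x),\xi)$, $(b(y),\eta)$ is a *linear extension* of $\mathcal K$. It is a *section* of $\mathcal K$ if $r=s=0$, $B=0$, and $P,Q$ are affine sets. A linear extension of a linear extension is again a linear extension.

A game is *proper* if some linear extension of it has finite values. Its *worst gap* $\gamma(\mathcal K)$ is then the supremum of the gaps of all such extensions. Exchanging the players and changing the sign of the payoff leaves $\gamma$ unchanged.

When $C\subset R^m$, $D\subset R^n$ and no linking maps are named, they are the identity maps, and we write $\gamma(K)$. Such a game is proper, since it has sections in which each player has one strategy. A proper saddle function is regarded as a game on its effective domain.

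The *direct sum* $\mathcal K_1\oplus\cdots\oplus\mathcal K_k$ has strategy sets $\prod C_i$ and $\prod D_i$, payoff $\sum K_i(x_i,y_i)$, and linking maps $(a_i(x_i))_i$ and $(b_i(y_i))_i$.

We use one consequence of linear programming duality [18]: if a biaffine game on a product of nonempty polyhedra has one finite value, then its two values are equal. The linear extensions of such a game are of the same kind, so its worst gap is zero.

## 3. An estimate for pairs of convex functions

By a *pair* on a Euclidean space $E$ we mean two proper convex functions $F,G$ on $E$ such that

$$F(e)+G(e^*)\ge\langle e,e^*\rangle\qquad\text{for all } e,e^*.$$

Neither function need be closed. For a proper polyhedral convex function $h$ on $E$ put

$$p(h)=\inf_e\{F(e)+h(e)\},\qquad q(h)=\inf_{e^*}\{G(e^*)+h^*(-e^*)\}.$$

If neither number is $+\infty$, both are finite and $p(h)+q(h)\ge0$. Let $\rho(F,G)$ be the supremum of $p(h)+q(h)$ over all such $h$. The indicator of a point of $\operatorname{dom}F$ is one such $h$, so $\rho(F,G)\in[0,+\infty]$. Exchanging $h$ with $h^*(-\,\cdot)$ shows that $\rho(F,G)=\rho(G,F)$. By the polyhedral case of (31.1), $\rho(h,h^*)=0$.

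Given $e_0,e_0^*\in E$ and $\kappa\in R$, the functions

$$F(e+e_0)-\langle e,e_0^*\rangle-\kappa,\qquad G(e^*+e_0^*)-\langle e_0,e^*+e_0^*\rangle+\kappa$$

form another pair, called a *shift* of $(F,G)$. Replacing $h$ by $h(e+e_0)+\langle e,e_0^*\rangle+\kappa$ at the same time preserves $p$ and $q$. Hence shifts preserve $\rho$. A pair is *normalized* if $F(0)\le0$ and $G(0)<+\infty$.

For a subspace $V$ of $E$ define

$$F_V(e)=\inf_{v\in V}F(e+v),\qquad G^V(e)=\sup_{e^*\in V^\perp}\{\langle e,e^*\rangle-G(e^*)\}.$$

Both functions are convex and constant on the cosets of $V$. We have $-G(0)\le G^V\le F_V$ and $G^{\{0\}}=G^*$. The following property of a normalized pair, with a constant $0\le c<+\infty$, will be the subject of an induction:

$$F_V(\lambda e)\le\lambda G^V(e)+c\qquad\text{for all subspaces } V,\ \text{all } e,\ \text{and } 0<\lambda<1. \tag{1}$$

**LEMMA 1.** *A normalized pair with $\rho(F,G)\le c$ satisfies* (1).

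*Proof.* Fix $V$ and $e$. We may assume $G^V(e)<+\infty$. Let $\varphi(t)=F_V(te)$ for $0\le t\le1$ and $\varphi(t)=+\infty$ otherwise. This function is proper convex. For $\theta\in R$ consider the proper polyhedral function

$$h(e')=\inf\{\theta t\mid 0\le t\le1,\ e'\in te+V\}.$$

Then $p(h)=\inf_t\{\varphi(t)+\theta t\}\le0$ and

$$h^*(-e^*)=\delta_{V^\perp}(e^*)+\max\{0,\,-\langle e,e^*\rangle-\theta\}.$$

Taking $e^*=0$ shows that $q(h)<+\infty$. Hence $p(h)+q(h)\le c$.

Let $0\le\lambda\le1$. Since $\max\{0,s\}\ge\lambda s$, and since $G^V$ is convex with $G^V(0)\le0$,

$$q(h)\ge-G^V(\lambda e)-\lambda\theta\ge-\lambda G^V(e)-\lambda\theta.$$

Therefore

$$\inf_t\{\varphi(t)+\theta(t-\lambda)\}\le\lambda G^V(e)+c.$$

The supremum of the left side over $\theta$ is $(\operatorname{cl}\varphi)(\lambda)$. In particular $\operatorname{cl}\varphi$ is finite on $[0,1]$. By (7.4) it agrees with $\varphi$ on $(0,1)$, which gives (1). ∎

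The direct sum of pairs $(F_i,G_i)$ on spaces $E_i$ is the pair $F(e)=\sum F_i(e_i)$, $G(e^*)=\sum G_i(e_i^*)$ on $E=\prod E_i$.

**LEMMA 2.** *If the normalized pairs $(F_i,G_i)$, $i=1,\dots,k$, satisfy* (1) *with constants $c_i$, then their direct sum satisfies* (1) *with $c=\sum c_i$. The same is true when "$0<\lambda<1$" is replaced by "$\lambda=1$" throughout, and in that case the conditions $F_i(0)\le0$ are not needed.*

*Proof.* We use induction on $\dim V$, for all families of pairs at once.

*Case 1: no nonzero $d\in V$ satisfies $\langle d,e^*\rangle\le0$ for all $e^*\in\operatorname{dom}G$.* This includes $V=\{0\}$. The orthogonal projection of $\operatorname{dom}G$ on $V$ then has the origin in its interior relative to $V$. By (6.6), $V^\perp$ meets $\operatorname{ri}(\operatorname{dom}G)$. Hence (16.4) gives

$$G^V(e)=(G+\delta_{V^\perp})^*(e)=\inf_{v\in V}G^*(e+v).$$

Adding the inequalities (1) for the zero subspaces of the $E_i$, we get

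$$F(\lambda(e+v))\le\lambda G^*(e+v)+c.$$

Take the infimum over $v\in V$.

*Case 2: there is such a vector $d=(d_1,\dots,d_k)$.* The set $\operatorname{dom}G$ is a product of sets containing the origin. Consequently

$$\langle d_i,e_i^*\rangle\le0\qquad\text{for all } e_i^*\in\operatorname{dom}G_i\text{ and all } i. \tag{2}$$

Put

$$\tilde F_i=(F_i)_{Rd_i},\qquad \tilde G_i=G_i+\delta_{d_i^\perp}.$$

These form normalized pairs. They satisfy (1) with the same constants, because for each subspace $U$ of $E_i$,

$$(\tilde F_i)_U=(F_i)_{U+Rd_i},\qquad \tilde G_i^{\,U}=G_i^{\,U+Rd_i}.$$

Let $(\tilde F,\tilde G)$ be their direct sum and let $V'=V\cap d^\perp$. By (2), $\tilde G=G+\delta_{d^\perp}$, so that $\tilde G^{V'}=G^V$.

We claim that, with no error term,

$$F_{Rd}(\mu e)\le\mu\tilde F(e)\qquad\text{for all } e \text{ and } 0<\mu<1. \tag{3}$$

Assume $\tilde F(e)<+\infty$, and choose any numbers $s_i$ with $F_i(e_i+s_id_i)<+\infty$. By (2), $G_i^*$ is nonincreasing in the direction $d_i$. Also $G_i^*\le F_i$. Thus for $t\ge s_i$,

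$$F_i(\mu(e_i+td_i))\le\mu G_i^*(e_i+td_i)+c_i\le\mu F_i(e_i+s_id_i)+c_i.$$

The left side is a convex function of $t$ that is bounded above on $[s_i,+\infty)$. It is therefore nonincreasing there. For $t=\max_is_i$ we obtain

$$F_i(\mu(e_i+td_i))\le F_i(\mu(e_i+s_id_i))\le\mu F_i(e_i+s_id_i),$$

where the last step uses convexity and $F_i(0)\le0$. Summing over $i$ and taking the infimum over the $s_i$ proves (3).

Minimizing (3) over a coset of $V'$ gives $F_V(\mu e)\le\mu\tilde F_{V'}(e)$ for all $e$. Now take $\mu=\sqrt\lambda$. By the induction hypothesis for $(\tilde F,\tilde G)$ and $V'$,

$$F_V(\lambda e)\le\mu\tilde F_{V'}(\mu e)\le\mu\bigl(\mu G^V(e)+c\bigr)\le\lambda G^V(e)+c.$$

For the last assertion put $\lambda=\mu=1$ throughout. The one step that used $F_i(0)\le0$ becomes an identity. ∎

**THEOREM 1.** *Let $(F,G)$ be the direct sum of pairs $(F_i,G_i)$, $i=1,\dots,k$.*

(a) *If a subspace $S$ meets $\operatorname{dom}F$ and $S^\perp$ meets $\operatorname{dom}G$, then*

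$$\inf_SF+\inf_{S^\perp}G\le\sum\rho(F_i,G_i).$$

(b) $\rho(F,G)=\sum\rho(F_i,G_i)$.

(c) *For $0\le c<+\infty$, a pair has $\rho\le c$ if and only if all its normalized shifts satisfy* (1).

*Proof.* Suppose that all normalized shifts of $(F_i,G_i)$ satisfy (1) with a constant $c_i$. Let $S$ be as in (a), and choose $e_0\in S\cap\operatorname{dom}F$ and $e_0^*\in S^\perp\cap\operatorname{dom}G$. Shift the $i$th pair by the $i$th components of $e_0$ and $e_0^*$, with $\kappa=F_i(e_{0i})$. This normalizes every pair and does not change $\inf_SF+\inf_{S^\perp}G$.

For the shifted functions, Lemma 2 with $V=S$ and $e=0$ gives

$$\inf_SF\le-\lambda\inf_{S^\perp}G+\sum c_i.$$

Both infima are finite. Letting $\lambda\uparrow1$, we get

$$\inf_SF+\inf_{S^\perp}G\le\sum c_i. \tag{4}$$

By Lemma 1 we may take $c_i=\rho(F_i,G_i)$ when these numbers are finite. This proves (a).

Next let $h$ be a proper polyhedral function on $E$ with $p(h),q(h)<+\infty$. Adjoin the pair $(h,h^*)$, for which the constant zero serves, and apply (4) to the diagonal of $E\times E$. The result is $p(h)+q(h)\le\sum c_i$. With $k=1$ this is the "if" part of (c), and the "only if" part is Lemma 1. With $c_i=\rho(F_i,G_i)$ it is the inequality $\le$ in (b). The opposite inequality follows by taking $h(e)=\sum h_i(e_i)$. ∎

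## 4. Additivity of the worst gap

For a game $\mathcal K$ put

$$f(x,v)=\sup_{y\in D}\{\langle b(y),v\rangle-K(x,y)\},\qquad g(u,y)=\sup_{x\in C}\{\langle a(x),u\rangle+K(x,y)\},$$

and define two functions on $R^m\times R^n$ by

$$F(\alpha,v)=\inf\{f(x,v)\mid x\in C,\ a(x)=\alpha\},$$

$$G(u,\beta)=\inf\{g(u,y)\mid y\in D,\ b(y)=\beta\}.$$

The functions $f$ and $g$ are jointly convex, so $F$ and $G$ are convex. Moreover

$$f(x,v)+g(u,y)\ge\langle a(x),u\rangle+\langle v,b(y)\rangle.$$

Hence, if neither $F$ nor $G$ is identically $+\infty$, they are proper and form a pair. We then say that $\mathcal K$ *has a pair* and write $\rho(\mathcal K)=\rho(F,G)$.

In all cases we let $+\infty$ prevail over $-\infty$ in sums. With this convention, the functions $F$ and $G$ of a direct sum are the direct sums of those of the summands.

**LEMMA 3.** *For any game and any proper polyhedral convex $h$ on $R^m\times R^n$, some linear extension has lower value $-p(h)$ and upper value $q(h)$. In particular, a game that has a pair is proper and satisfies $\rho\le\gamma$.*

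*Proof.* Give the maximizer a free variable $v\in R^n$. Give the minimizer a variable $(u,\beta,t)$ in the polyhedron $\{t\ge h^*(-u,-\beta)\}$. Let the payoff be

$$K(x,y)+\langle a(x),u\rangle+\langle v,\beta-b(y)\rangle+t.$$

For fixed $(x,v)$ its infimum is $-f(x,v)-h(a(x),v)$. For fixed $(y,u,\beta,t)$ its supremum is $g(u,y)+t$ if $\beta=b(y)$, and $+\infty$ otherwise. The two values are therefore $-p(h)$ and $q(h)$. ∎

The next lemma goes in the other direction. It is here that the absence of a constraint qualification must be dealt with.

**LEMMA 4.** *Let $\mathcal H$ be a linear extension of $\mathcal K_1\oplus\cdots\oplus\mathcal K_k$. There are a biaffine game $\mathcal K_0$ on a product of polyhedra, sections $\mathcal K_i'$ of $\mathcal K_i$ for $i=0,\dots,k$, and a subspace $S$, such that the lower and upper values of $\mathcal H$ are*

$$-\inf_SF\qquad\text{and}\qquad\inf_{S^\perp}G.$$

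*Here $F$ and $G$ are the functions of $\mathcal K_0'\oplus\cdots\oplus\mathcal K_k'$.*

*Proof.* Let $P,Q,B$ be the data of the extension, and let $\mathcal K_0$ be the game $B$ on $P\times Q$. Write $(K,C,D,a,b)$ for $\mathcal K_0\oplus\cdots\oplus\mathcal K_k$. Up to a renaming of strategies, $\mathcal H$ is the game with payoff $K$ on

$$C'=\{x\in C\mid a(x)\in S_1\},\qquad D'=\{y\in D\mid b(y)\in S_2\}.$$

The subspaces $S_1,S_2$ equate the linking variables of $\mathcal K_1,\dots,\mathcal K_k$ with the corresponding coordinates of $\mathcal K_0$.

Let $T_i$ be the projection of the convex set $a(C')$ on the $i$th factor. Replace $C_i$ by $\{x_i\in C_i\mid a_i(x_i)\in\operatorname{aff}T_i\}$, and treat $D_i$ in the same way. This replaces each $\mathcal K_i$ by a section and leaves $C'$ and $D'$ unchanged. We keep the same notation for the new games.

Now $T_i\subset a_i(C_i)$ and the two sets have the same affine hull, so $\operatorname{ri}T_i\subset\operatorname{ri}a_i(C_i)$. By (6.6), a point of $\operatorname{ri}a(C')$ has its $i$th component in $\operatorname{ri}T_i$. Hence $S_1$ meets $\operatorname{ri}a(C)$. Likewise $S_2$ meets $\operatorname{ri}b(D)$.

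Fix $x\in C$ and let $\varphi(\beta)=\inf\{K(x,y)\mid y\in D,\ b(y)=\beta\}$. This is a convex function with effective domain $b(D)$ and conjugate $f(x,\cdot)$. We claim that

$$\inf_{S_2}\varphi=\sup_{v\in S_2^\perp}\{-f(x,v)\}.$$

The inequality $\ge$ is immediate, and it settles the case where the left side is $-\infty$. Otherwise $\varphi$ is finite at a relative interior point of its domain. It is then proper by (7.2), and the claim follows from (16.4).

Taking the supremum over $x\in C'$, we find that the lower value of $\mathcal H$ is $-\inf_SF$ with $S=S_1\times S_2^\perp$. The same argument with the players exchanged shows that the upper value is the infimum of $G$ over $S_1^\perp\times S_2=S^\perp$. ∎

**THEOREM 2.** *A direct sum of finitely many games is proper if and only if every summand is proper, and then*

$$\gamma(\mathcal K_1\oplus\cdots\oplus\mathcal K_k)=\gamma(\mathcal K_1)+\cdots+\gamma(\mathcal K_k).$$

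*For a proper game $\mathcal K$, the number $\gamma(\mathcal K)$ is the supremum of $\rho(\mathcal K')$ over the sections $\mathcal K'$ that have a pair.*

*Proof.* A direct sum of linear extensions of the $\mathcal K_i$ is a linear extension of their direct sum, and finite values add. This proves the "if" part and the inequality $\ge$.

Let $\mathcal H$ be a linear extension of the direct sum with finite values, and apply Lemma 4. Then $S$ meets $\operatorname{dom}F$ and $S^\perp$ meets $\operatorname{dom}G$, so every $\mathcal K_i'$ has a pair. By Lemma 3, each $\mathcal K_i$ is proper and

$$\rho(\mathcal K_i')\le\gamma(\mathcal K_i')\le\gamma(\mathcal K_i).$$

In particular $\rho(\mathcal K_0')=0$. By Theorem 1(a), the gap of $\mathcal H$ is at most

$$\sum_{i=1}^k\rho(\mathcal K_i')\le\sum_{i=1}^k\gamma(\mathcal K_i).$$

This proves the inequality $\le$. The case $k=1$, together with Lemma 3, proves the last assertion. ∎

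**COROLLARY 1.** *Let $K_i$ be real concave-convex functions on products $C_i\times D_i$ of finite-dimensional convex sets. Let $a_i,b_i$ be affine maps, $B$ a biaffine function and $P,Q$ polyhedra. Consider*

$$H(x,y)=B(x,y)+\sum_{i=1}^kK_i(a_i(x),b_i(y))$$

*on the set of $(x,y)\in P\times Q$ where every term is defined. If this set is nonempty, then $\gamma(H)\le\sum\gamma(K_i)$.*

*In particular, if both values of* (I) *are finite, they differ by at most $\gamma(K)+\gamma(-L)$.*

*Proof.* Take $x$ and $y$ as new variables, with the constraints $x\in P$, $y\in Q$, $x_i=a_i(x)$ and $y_i=b_i(y)$. This exhibits $H$, and hence each of its linear extensions, as a linear extension of $K_1\oplus\cdots\oplus K_k$. ∎

The theorem also applies to more than two players. Place players at the vertices of a finite directed graph without loops or isolated vertices. Player $i$ chooses $x_i$ in a nonempty finite-dimensional convex set $X_i$. On each edge $(i,j)$, player $j$ pays player $i$ the amount $K_{ij}(x_i,x_j)$, where $K_{ij}$ is concave-convex on $X_i\times X_j$. Let $u_i$ be the net receipts of player $i$. The *total regret* of a profile $y$ is

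$$r(y)=\sum_i\Bigl\{\sup_{x_i\in X_i}u_i(x_i,y_{-i})-u_i(y)\Bigr\}.$$

It vanishes exactly at the Nash equilibria. For bilinear payoffs on simplices, see [6].

**COROLLARY 2.** *If some profile has finite total regret, then $\inf r\le\sum_{(i,j)}\gamma(K_{ij})$.*

*Proof.* Following Nikaidô and Isoda [11], put

$$\Phi(x,y)=\sum_iu_i(x_i,y_{-i})=\sum_{(i,j)}\{K_{ij}(x_i,y_j)-K_{ij}(y_i,x_j)\}.$$

Since $\sum u_i=0$, we have $r(y)=\sup_x\Phi(x,y)\ge0$. Since $\Phi(y,x)=-\Phi(x,y)$, the two values of $\Phi$ are $\pm\inf r$. Corollary 1 gives $2\inf r\le2\sum\gamma(K_{ij})$. ∎

## 5. Invariance under equivalence and conjugacy

Let $K$ be a closed proper concave-convex function on $R^m\times R^n$. Write $F_K,G_K$ for the functions of §4.

**LEMMA 5.** *The function $F_K$ is closed proper convex, and $G_K=F_K^*$. Every closed proper convex function on $R^m\times R^n$ is of the form $F_K$. The functions $F_K,G_K$ depend only on the equivalence class of $K$, and*

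$$G_{K^*}(x,v)=F_K(-x,v),\qquad F_{K^*}(u,y)=G_K(-u,y). \tag{5}$$

*Consequently $\rho(K)$ depends only on the equivalence class, and $\rho(K^*)=\rho(K)$.*

*Proof.* Let $\operatorname{dom}K=C\times D$. By (34.3), for $x\in C$ the function $K(x,\cdot)$ is proper, with effective domain between $D$ and $\operatorname{cl}D$. For $x\notin C$ it takes the value $-\infty$. The corresponding statements hold for $K(\cdot,y)$. Hence

$$F_K(x,v)=\sup_{y\in R^n}\{\langle y,v\rangle-K(x,y)\},\qquad G_K(u,y)=\sup_{x\in R^m}\{\langle x,u\rangle+K(x,y)\}$$

everywhere. The assertions preceding (5) are now the correspondence (34.2) between equivalence classes and closed convex bifunctions.

By (37.1.1), one member of the class of $K^*$ is

$$(u,v)\mapsto\inf_x\sup_y\{\langle x,u\rangle+\langle y,v\rangle-K(x,y)\}=\inf_x\{\langle x,u\rangle+F_K(x,v)\}.$$

Since $F_K(\cdot,v)$ equals its biconjugate, this gives the first formula in (5). The second follows by taking conjugates. Finally, $\rho(F,G)$ is symmetric in $F$ and $G$, and it is unchanged when the same orthogonal transformation is applied to both. ∎

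For a closed proper convex-concave function $L$ we put $\rho(L)=\rho(-L)$.

## 6. Duality for optimal values

We return to (I), (II) and (III). McLinden's inequalities [10, Theorem 1] state that, for all closed proper $K$ and $L$,

$$\sup\inf(\mathrm{III})\le\sup\inf(\mathrm{I})\le\inf\sup(\mathrm{I})\le\inf\sup(\mathrm{III}),$$

and that the same holds with (II) in place of (I).

**THEOREM 3.** *If both values of* (III) *are finite, then*

$$\inf\sup(\mathrm{III})-\sup\inf(\mathrm{III})\le\rho(K)+\rho(L).$$

*Hence any two of the six values of* (I), (II) *and* (III) *differ by at most $\rho(K)+\rho(L)$.*

*For every $K$, the supremum of the gap of* (III), *taken over the data $L,A_1,A_2$ for which $\rho(L)=0$ and* (III) *has finite values, equals $\rho(K)$.*

*Proof.* Put $N=-L$, so that $L^*(z,w)=-N^*(-z,-w)$ for a conjugate $N^*$ of $N$. By (5), with extrema taken over the factors of $\operatorname{dom}L^*$,

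$$\inf_z\{L^*(z,w)-\langle A_1x,z\rangle\}=-G_{N^*}(-A_1x,-w)=-F_N(A_1x,-w),$$

$$\sup_w\{L^*(z,w)-\langle A_2y,w\rangle\}=F_{N^*}(-z,A_2y)=G_N(z,A_2y).$$

It follows that

$$\sup\inf(\mathrm{III})=-\inf_{x,w}\{F_K(x,A_2^*w)+F_N(A_1x,-w)\}, \tag{6}$$

$$\inf\sup(\mathrm{III})=\inf_{y,z}\{G_K(-A_1^*z,y)+G_N(z,A_2y)\}. \tag{7}$$

The variables on the right can be left free, since the sums are $+\infty$ outside the prescribed domains. The subspaces

$$\{(x,A_2^*w,A_1x,-w)\}\qquad\text{and}\qquad\{(-A_1^*z,y,z,A_2y)\}$$

are orthogonal and have complementary dimensions. Theorem 1(a), applied to the pairs of $K$ and $N$, gives the estimate. McLinden's inequalities give the statement about the six values.

For the last assertion, let $h$ be proper polyhedral and let $A_1,A_2$ be identities. By Lemma 5 we can choose $N$ with $F_N(x,v)=h(x,-v)$. Then $\rho(N)=0$ and $G_N(z,y)=h^*(z,-y)$. The values (6) and (7) become $-p(h)$ and $q(h)$. Now take the supremum over $h$. ∎

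**COROLLARY.** *Suppose that $K$ and $L$ are, on their effective domains, direct sums of finitely many closed proper saddle functions $K_i$ and $L_j$. If* (III) *has finite values, then the six values lie in an interval of length at most $\sum\rho(K_i)+\sum\rho(L_j)$. If moreover all these constants vanish, the three optimal values exist and are equal.*

*Proof.* Combine Theorem 3 with Theorem 1(b). ∎

## 7. Infinite gaps

So far both values have been assumed finite. Call a proper game *firm* if its worst gap is finite and none of its linear extensions has exactly one finite value. Biaffine games on polyhedra are firm. A game whose payoff differs from that of a firm game by a bounded function is also firm.

**THEOREM 4.** *A direct sum of finitely many firm games is firm.*

*Proof.* By Theorem 2 the sum is proper and has finite worst gap. Let $\mathcal H$ be a linear extension with a finite value. After exchanging the players if necessary, we may assume that the upper value is finite. Apply Lemma 4, and write $F_i,G_i$ for the functions of $\mathcal K_i'$. Choose $e_0^*\in S^\perp$ with $G(e_0^*)$ finite. Then each $G_i(e_{0i}^*)$ is finite.

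Apply Lemma 3 to $\mathcal K_i'$ with $h=-\langle\cdot,e_{0i}^*\rangle$. Here $q(h)=G_i(e_{0i}^*)$ is finite, so $p(h)$ is finite by the firmness of $\mathcal K_i$. Thus $(F_i,G_i)$ is a pair. Shift it by $0$ and $e_{0i}^*$, with $\kappa=0$. The two infima in Lemma 4 do not change, and now $G_i(0)<+\infty$.

For $h=\delta_{e+V}$ we have $p(h)=(F_i)_V(e)$ and $q(h)=-G_i^V(e)$. If the latter is finite, so is the former, by Lemma 3 and firmness. Hence in all cases

$$(F_i)_V(e)\le G_i^V(e)+\gamma(\mathcal K_i).$$

The last assertion of Lemma 2, with $V=S$ and $e=0$, gives $\inf_SF<+\infty$. So the lower value of $\mathcal H$ is finite as well. ∎

**COROLLARY.** *Suppose that $K$ and $-L$ are firm, that $X\times Y\ne\emptyset$, and that one value of* (I) *is finite. Then all six values are finite, and any two differ by at most $\rho(K)+\rho(L)$.*

*Proof.* Put $N=-L$. Problem (I) is a linear extension of the firm game $K\oplus N$, so both its values are finite. Choose $x\in X$ with

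$$\inf_{y\in Y}\{K(x,y)+N(A_1x,A_2y)\}$$

finite. Consider the linear extension of $K\oplus N$ in which the maximizer's original variables are fixed at $(x,A_1x)$ and the payoff is

$$K(x,y)+N(A_1x,v)+\langle v-A_2y,w\rangle.$$

The maximizer chooses $w$ freely and the minimizer chooses $(y,v)$. The upper value is the finite infimum above, so the lower value is finite. This means that

$$F_K(x,A_2^*w)+F_N(A_1x,-w)<+\infty$$

for some $w$. By (6), $\sup\inf(\mathrm{III})>-\infty$. Exchanging the players and using (7), we get $\inf\sup(\mathrm{III})<+\infty$. Theorem 3 now applies. ∎

## 8. Evaluation of the worst gap

By Theorems 2 and 1(c), to prove $\gamma(\mathcal K)\le c$ it suffices to verify (1) for the normalized shifts of the pairs of the sections of $\mathcal K$. Three observations make this easier.

First, the shift by $e_0=(\alpha_0,v_0)$ and $e_0^*=(u_0,\beta_0)$ is itself the pair of a game. That game has linking maps $a-\alpha_0$, $b-\beta_0$ and payoff

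$$K(x,y)+\langle a(x),u_0\rangle-\langle b(y),v_0\rangle+\text{constant}.$$

Second, for a normalized pair with $G=F^*$ we have $G^V=\operatorname{cl}F_V$, because $(F_V)^*=F^*+\delta_{V^\perp}$.

Third, if $F_V(\lambda e)=G^V(\lambda e)$, then the inequality in (1) holds with $c=0$, because $G^V$ is convex and $G^V(0)\le0$.

We also use Fan's minimax theorem [7] in the following form. A real concave-convex function on a product of convex sets has equal lower and upper values if the maximizer's set is compact Hausdorff and the function is upper semicontinuous in the maximizer's variable.

**THEOREM 5.** *In each of the following cases the game is proper and $\gamma=0$.*

(a) *The sets $C,D$ are compact in Hausdorff topological vector spaces, $a,b$ are continuous, and $K$ is upper semicontinuous in $x$ and lower semicontinuous in $y$.*

(b) *The maximizer has one strategy, $m=0$, and the payoff is a finite convex function on an affine subset of $R^n$, with $b$ the identity.*

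*Proof.* Both classes are preserved by sections and shifts, and their members have pairs. So it suffices to show that $F_V=G^V$ when the pair is normalized.

(a) For fixed $x$, the function $\varphi_x(\beta)=\inf\{K(x,y)\mid b(y)=\beta\}$ is closed proper convex by compactness, and its conjugate is $f(x,\cdot)$. Hence, by Fan's theorem,

$$F^*(u,\beta)=\sup_x\{\langle a(x),u\rangle+\varphi_x(\beta)\}=G(u,\beta).$$

It remains to show that $F_V$ is lower semicontinuous. Write

$$V=\{(\alpha,T\alpha+v')\mid\alpha\in U,\ v'\in U'\},$$

where $U,U'$ are subspaces and $T:R^m\to R^n$ is linear. Fan's theorem allows the infimum over $v'\in U'$ to be exchanged with the supremum over $y$ that defines $f$. This gives

$$F_V(\alpha,v)=\inf_{x:\ a(x)-\alpha\in U}\ \ \sup_{y:\ b(y)\perp U'}\{\langle b(y),v+T(a(x)-\alpha)\rangle-K(x,y)\}.$$

The supremum is lower semicontinuous in $(x,\alpha,v)$, the constraint on $(x,\alpha)$ is closed, and $C$ is compact. Therefore $F_V$ is lower semicontinuous.

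(b) Here $G$ is the payoff, extended by $+\infty$, and $F=G^*$. The origin lies in $\operatorname{dom}G$, which is relatively open. By (16.4), $G^V=F_V$. ∎

Now let $I,J$ be nonempty closed intervals and let $K$ be continuous and concave-convex on $I\times J$. A *corner* is a point $(\pm\infty,\pm\infty)$ such that $I$ and $J$ are unbounded in the indicated directions. Limits will be taken toward the corner in question.

A biaffine function $B$ is *admissible* at a corner if $H=K+B$ has the following properties. The limit $\lim_xH(x,y)$ is finite for all sufficiently remote $y$, the limit $\lim_yH(x,y)$ is finite for all sufficiently remote $x$, and both iterated limits exist and are finite. The *jump* of $K$ at the corner is then

$$\lim_y\lim_xH(x,y)-\lim_x\lim_yH(x,y).$$

A biaffine function with finite inner limits is constant. Hence two admissible functions differ by a constant, and the jump is well defined. Let $j(K)$ be the largest jump, or zero if no corner has an admissible function.

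**THEOREM 6.** *If $K$ is continuous and concave-convex on a product of two nonempty closed intervals, then $\gamma(K)=j(K)$.*

*Proof.* Suppose $B$ is admissible at a corner, say $(+\infty,+\infty)$, and restrict $H=K+B$ to a remote quadrant. A concave function with a finite limit at $+\infty$ is nondecreasing, and a convex one is nonincreasing. So $H$ is nondecreasing in $x$ and nonincreasing in $y$ on the quadrant. Its lower value there is $\lim_x\lim_yH$, and its upper value is $\lim_y\lim_xH$. Thus every jump is nonnegative and is the gap of a linear extension. This proves $\gamma(K)\ge j(K)$.

For the converse, note that a section of $K$ is either $K$ itself or a function of the same kind without corners. A shift translates the variables and adds an affine function, so it preserves the jumps. We may therefore assume that the pair $(F,G)$ of $K$ is normalized, and we must prove (1) with $c=j(K)$.

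By (34.2.4), $K$ extends to a closed proper saddle function. By Lemma 5, $F$ is closed and $G=F^*$, so $G^V=\operatorname{cl}F_V$. If $V=\{0\}$ or $V=R^2$, then $F_V$ is closed and there is nothing to prove.

Let $V$ be a line. If $e\notin V$ and $G^V(e)<+\infty$, then $G^V$ is finite on the strip between $V$ and $e+V$. The point $\lambda e$ is interior to this strip, so $F_V(\lambda e)=G^V(\lambda e)$. If $e\in V$, then $G^V(0)\le0$ gives

$$F_V(\lambda e)-\lambda G^V(e)\le F_V(0)-G^V(0)=\inf_VF+\inf_{V^\perp}G.$$

Call the last quantity $\Delta$. Both infima in it are finite, and we must show that $\Delta\le j(K)$.

If $V=\{0\}\times R$, then $\Delta=-K(0,0)+K(0,0)=0$, since $K(0,\cdot)$ and $K(\cdot,0)$ are continuous on closed intervals.

Otherwise $V=\{(x,\theta x)\}$ and $V^\perp=\{(-\theta y,y)\}$ for some $\theta$. Then $\Delta$ is the gap of $H=K-\theta xy$ on $I\times J$. Suppose $\Delta>0$. By (37.3), the functions $H(x,\cdot)$, $x\in\operatorname{ri}I$, have a common direction of recession, and so do the functions $-H(\cdot,y)$, $y\in\operatorname{ri}J$. So there is a corner toward which $H$ is nondecreasing in $x$ and nonincreasing in $y$.

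The two values of $H$ are its iterated limits at this corner. They are finite, so by monotonicity the inner limits are eventually finite. Thus $-\theta xy$ is admissible and $\Delta$ is a jump. ∎

For example, the function

$$K_0(x,y)=\frac{x}{1+x+y},\qquad x,y\ge0,$$

has lower value 0, upper value 1, and $j(K_0)=1$. For $s>0$, the choice $h=\delta_{R\times\{0\}}$ gives $\rho(sK_0)\ge s$. Hence $\rho(sK_0)=\gamma(sK_0)=s$.

Take $K=sK_0$ and $L=-tK_0$ with $s,t>0$, and let $A_1,A_2$ be identities. Putting $w=0$ in (6) and $z=0$ in (7) shows that (III) has finite values. The gap of (I) is $s+t$. So equality occurs in Theorem 3 for any prescribed positive real values of the two constants.

## 9. An existence criterion for saddle values

Combining the preceding results gives a counterpart for games of the duality theorem of monotropic programming.

**THEOREM 7.** *For $i=1,\dots,k$, let $K_i$ be continuous and concave-convex on a product $I_i\times J_i$ of nonempty closed intervals. Let $P\subset R^m$ and $Q\subset R^n$ be nonempty polyhedra, and let $a_i:P\to I_i$ and $b_i:Q\to J_i$ be affine. Let $B$ be biaffine, and let $\varphi,\psi$ be finite convex functions on $R^m,R^n$. Put*

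$$H(x,y)=\psi(y)-\varphi(x)+B(x,y)+\sum_{i=1}^kK_i(a_i(x),b_i(y)).$$

*If $H$ has finite values on $P\times Q$, then*

$$\inf_Q\sup_PH-\sup_P\inf_QH\le\sum_{i=1}^kj(K_i).$$

*For any given $K_1,\dots,K_k$, equality holds for some choice of the other data. Thus every such $H$ with finite values has a saddle value if and only if every $j(K_i)$ is zero.*

*Proof.* The inequality follows from Corollary 1 of Theorem 2, Theorem 5(b) applied to each player, and Theorem 6.

For equality, if $j(K_i)>0$ take the game on a quadrant constructed in the proof of Theorem 6, whose gap is $j(K_i)$. If $j(K_i)=0$, restrict $K_i$ to one point. The direct sum of these games has the required form, with $\varphi=\psi=0$. ∎

The jumps vanish whenever $K_i$ is a finite sum of products $\varphi_l(x)\psi_l(y)$. To see this, let $B$ be admissible, and write $K_i+B$ on a remote quadrant as such a sum with the fewest terms. Each factor is then a linear combination of partial functions of $K_i+B$, so it has a finite limit. The iterated limits therefore agree. In particular, Theorem 7 excludes finite gaps for the Lagrangians of separable convex programs whose terms are continuous on closed intervals, in agreement with [15] and [17].

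We close by showing that the bilinear terms in the definition of $\gamma$ cannot be dropped, even for games coupled only through constraints. On $[0,+\infty)^2$ let

$$K_1=K_0+xy,\qquad K_2=-xy.$$

Consider a linear extension of $K_1$ or $K_2$ that has finite values and whose added term $B$ is affine. Eliminating the new variables leaves a game

$$H(x,y)=K_i(x,y)-\varphi(x)+\psi(y)$$

on a product of closed subintervals, with $\varphi,\psi$ finite, convex and piecewise affine. By (37.3), a positive gap would require both intervals to be unbounded, with $H$ nondecreasing in $x$ and nonincreasing in $y$.

For $i=1$ this is impossible, since $H(x,y)\to+\infty$ as $y\to+\infty$ when $x$ is large. For $i=2$ it is impossible, since $H(x,y)\to-\infty$ as $x\to+\infty$ when $y$ is large. So neither game shows a finite positive gap under polyhedral constraints and affine costs alone. Yet the constraints $x_1=x_2$, $y_1=y_2$ turn $K_1\oplus K_2$ into $K_0$, whose gap is 1. This agrees with Theorems 2 and 6, which give $\gamma(K_1\oplus K_2)=1+0$.
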